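\documentclass{article}

\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}

\newcommand{\eGFB}{\epsilon\mathrm{GFB}}
\newcommand{\DUPOC}{\mathrm{DUPOC}}
\newcommand{\PA}{\mathrm{PA}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\allC}{\mathbf{C}}
\newcommand{\Th}{\mathcal{T}}

\title{On Program Equilibria That Survive Reimplementation:\\ Gradual Commitment, the $\alpha$-Core and Compatibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study program games, in which each player hands in a program that reads the other submissions and then acts in a finite base game. Several proof-based and simulation-based programs are known to cooperate with one another in the Prisoner's Dilemma. We ask what can be achieved by specifications that must work for \emph{all} of their correct implementations. We allow arbitrary programs with private randomness and no time limit, and we count all deviations that halt almost surely. For every $n$-player game with rational payoffs and every computable target profile, we determine the infimum of the gain from deviating that such specifications must allow. It is a min-max over paths along which the players gradually commit probability to their actions. Analyzing source code gives no improvement over running it under step limits. The infimum is zero throughout the $\alpha$-core. With two players, every algebraic payoff vector that is Pareto-optimal and strictly individually rational is attained in exact equilibrium. In the symmetric Prisoner's Dilemma, mutual cooperation is attainable if and only if $T+S\leq 2R$. Finally, among symmetric specifications that react only to the players' action distributions, any that robustly cooperate with themselves also cooperate with each other.
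\end{abstract}

\section{Introduction}

In a \textit{program game}, the players of a normal-form game delegate their choices to computer programs that can read each other's code \citep{McAfee1984,Howard1988,Rubinstein1998,Tennenholtz2004}. Tennenholtz's folk theorem says that every feasible, individually rational payoff vector then arises in equilibrium. Its proof uses programs that compare source code for equality. Two players who agree on what their programs should do, but write them separately, will punish each other.

This has led to a search for more robust equilibria. Proof-based programs cooperate when they can prove a suitable claim about the opponent \citep{Barasz2014,Critch2019,Critch2022,Duclaux2026}. Simulation-based programs, such as the $\epsilon$-grounded Fair Bot ($\eGFB$), run the opponent \citep{Oesterheld2019}. \citet{Oesterheld2022} shows that $\eGFB$ and three proof-based programs are compatible in the Prisoner's Dilemma, and remarks that these approaches do not give the general folk theorem. \citet{Cooper2025} obtain a simulation-based folk theorem with shared randomness. Without shared randomness, they obtain one for additively separable games and show that their class of simulation-based programs cannot achieve it in general.

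Each of these results concerns a particular technique. They leave open what robustness itself permits, and whether the compatibility of the known programs is a coincidence. In this paper, we study both questions under a basic compatibility requirement. The players agree on specifications, which we call \textit{rules}. We call the rules \textit{robust} if they produce the agreed outcome whichever correct implementations are submitted. A rule may search for proofs, simulate, inspect syntax or do anything else that is computable. Throughout, payoffs are rational, randomness is private, running time is unrestricted, and deviators must halt almost surely (Section~\ref{sec:setup}).

Our main result is that robust rules have the same power as gradual commitment. Imagine that the players approach a profile $s$ by irrevocably assigning more and more probability to their actions. At any point a player may walk away and use her remaining probability as she likes. Let $H(s)$ be the largest gain that anyone can secure in this way, along the best route to $s$. For computable $s$, robust rules can limit the gain from deviating to any $\delta>H(s)$, and to no $\delta<H(s)$. The rules that attain the bound only run the submitted programs under step limits. We then obtain the following.
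\begin{itemize}
\item In the symmetric Prisoner's Dilemma, a robust equilibrium with mutual cooperation exists if and only if $T+S\leq 2R$.
\item The lower bound persists if only implementations verified in a consistent extension of Peano arithmetic ($\PA$) count, provided the same theory proves the bound on deviators' payoffs. This is sharp in that it fails if the latter proof may assume the consistency of $\PA$ and the former may not.
\item $H$ vanishes on the $\alpha$-core, and under strictness conditions we get exact equilibria. With two players, every algebraic, Pareto-optimal, strictly individually rational payoff vector belongs to an exact robust equilibrium. With three players this is false.
\item Among symmetric rules that react only to action distributions, robust cooperation with oneself implies cooperation with all others that have this property.
\end{itemize}

Gradual commitment is a familiar device in economics \citep{Admati1991,Lockwood2002}. The closest model is that of \citet{Deng2017}, who prove a folk theorem for two players who take turns ruling out mixed strategies. The two-player case of Proposition~\ref{prop:core} is an analogue of their result. In that literature, the rounds of commitment are part of the game. Here the game is played once, and the rounds are forced by robustness. Our lower bound adapts the early-abort argument from fair exchange and coin flipping \citep{Even1980,Cleve1986}, using the recursion theorem to impose rounds on arbitrary programs.

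\section{Defining robust equilibria of program games}
\label{sec:setup}

Fix a game with $n\geq2$ players, finite action sets $A_i$ and rational payoffs $u_i$. A \textit{strategy profile} always consists of independent mixed strategies. A \textit{partial strategy} is a vector $x_i\in\mathbb{R}_{\geq0}^{A_i}$ of total mass $|x_i|\leq1$. It is \textit{complete} if $|x_i|=1$, and a \textit{completion} of $x_i$ is a complete $y_i\geq x_i$. Inequalities between vectors, including strict ones, are coordinatewise. We identify an action with the point mass on it and write $\one=(1,\dots,1)$.

Each player $i$ submits one program $p_i$. It receives the other programs $p_{-i}$ and a private infinite string of fair bits, and either outputs an action or runs forever. Let $[p]_i(a)$ be the probability that it outputs $a$, and let $[p]^k_i(a)$ be the probability that it does so within $k$ steps. The profiles $[p]^k$ are rational and computable from $p$ and $k$. They increase from $[p]^0=0$ to $[p]$.

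The bots in the literature are given as pseudocode with inputs ``this program'' and ``opponent program''. Accordingly, a \textit{rule} $F_i$ is a randomized program that receives an entire profile $p$ and may output an action of player $i$. We define $F_i(p)$ and $F_i^k(p)$ as above. A program $p_i$ \textit{implements} $F_i$ if
\begin{equation*}
[p_i,q_{-i}]_i=F_i(p_i,q_{-i})\quad\text{for all programs }q_{-i}.
\end{equation*}
Every rule has an implementation by Kleene's recursion theorem. We will also use the simultaneous form of that theorem, which lets us define programs $p_1,\dots,p_n$ that each have access to the code of all $n$ \citep{Smullyan1961}.

Let $F=(F_1,\dots,F_n)$ be a profile of rules, $s$ a strategy profile and $r\in\mathbb{R}^n$.
\begin{itemize}
\item $F$ \textit{robustly yields} $s$ if $[p]=s$ whenever each $p_i$ implements $F_i$.
\item $F$ is \textit{$r$-safe} if the following holds for all $i$ and $p$. If $p_j$ implements $F_j$ for all $j\neq i$ and $[p]_i$ is complete, then all of $[p]$ is complete and $u_i([p])\leq r_i$.
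\item $F$ is a \textit{robust $\delta$-equilibrium} with outcome $s$ if it robustly yields $s$ and is $(u(s)+\delta\one)$-safe. For $\delta=0$ we call it a \textit{robust equilibrium}.
\end{itemize}
In a robust equilibrium, every profile of implementations is a program equilibrium. Only computable $s$ can be outcomes. Like \citet{Cooper2025}, we disregard deviators who fail to halt. Safety forbids the other players to threaten a halting deviator with non-halting. We will point out which results also hold if non-halting is mapped to a default action, as in \citet{Oesterheld2022}.

For example, $\eGFB$ plays $C$ with probability $\epsilon>0$ and otherwise runs the opponent and copies its action. Any two implementations satisfy $[p]_i=\epsilon C+(1-\epsilon)[p]_{-i}$ for $i=1,2$. So $\eGFB$ robustly yields $(C,C)$. The rule that cooperates only with identical code does not.

\section{Defining the programs that commit gradually}
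\label{sec:gradual}

For a profile $x$ of partial strategies, let
\begin{equation*}
m_i(x)=\max_{y_i\geq x_i}\ \min_{y_{-i}\geq x_{-i}}u_i(y),
\end{equation*}
where each $y_j$ ranges over the completions of $x_j$. This is what player $i$ can secure once everyone is committed to $x$. Let $W$ be the largest difference between two payoffs of the same player.

\begin{lemma}\label{lem:m}
\textup{(a)} $m_i$ is nonincreasing in $x_i$ and nondecreasing in $x_{-i}$, and it equals $u_i$ on complete profiles.
\textup{(b)} $|m_i(x)-m_i(x')|\leq W\|x-x'\|_1$.
\textup{(c)} The inner minimum is attained with each $j\neq i$ putting all remaining mass on one action. For rational $x$, the value $m_i(x)$ is rational, and it and a rational maximizer can be computed.
\end{lemma}

\begin{proof}
Part (a) is immediate. Write $y_j=x_j+(1-|x_j|)z_j$ with $z_j$ a mixed strategy. For fixed $z_j$, replacing $x_j$ by $x'_j$ moves $y_j$ by at most $\|x_j-x'_j\|_1$ in total variation. This gives (b). The payoff is affine in each $z_j$. So the minimum is attained at pure $z_{-i}$ and the maximization is a linear program, which gives (c).
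\end{proof}

A \textit{path to $x$} is a continuous, nondecreasing map $\gamma$ from $[0,1]$ to profiles of partial strategies with $\gamma(0)=0$ and $\gamma(1)=x$. The \textit{hold-up value} of a strategy profile $s$ is
\begin{equation*}
H(s)=\inf_{\gamma\text{ a path to }s}\ \max_{\tau\in[0,1]}\ \max_i\ \bigl(m_i(\gamma(\tau))-u_i(s)\bigr).
\end{equation*}
It depends only on the base game. Taking $\tau=1$ shows that $H(s)\geq0$.

It is convenient to describe a randomized program by a deterministic procedure that \textit{releases} a nondecreasing sequence, finite or infinite, of computable partial strategies. Such a procedure gives a program whose output distribution is the limit of the releases. While the procedure runs, the program computes nondecreasing rational lower approximations with the same limit. It assigns each increment a fresh subinterval of $[0,1]$ of that length, labeled by the action. It reads its random bits as a point of $[0,1]$ and outputs a label once the point is known to lie in the corresponding interval.

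Now fix a computable path $\gamma$ to $s$ and a rational $\delta\geq0$, and let $v=u(s)$. All players run the following procedure. Player $i$'s rule uses the $i$th components of the releases.

\medskip
\noindent\parbox{\linewidth}{
\begin{flushleft}
\textit{Gradual Bot}:\\
\textbf{Input}: program profile $p$, including this program\\
\textbf{Output}: a sequence of releases
\begin{algorithmic}[1]
\STATE $\tau\gets0$
\WHILE{no inequality $[p]^\ell_j(a)>s_j(a)$ has been verified}
\IF{for some $\ell$ and rational $\tau'\in(\tau,1]$ it has been verified that $m_i([p]_i^\ell,\gamma_{-i}(\tau'))<v_i+\delta$ for all $i$}
\STATE $\tau\gets$ the largest such $\tau'$; release $\gamma(\tau)$
\ENDIF
\ENDWHILE
\STATE \textit{blame} the least player $j$ for whom the loop ended; release $s_j$ for $j$
\STATE search for $\ell$ and actions $(a_h)_{h\neq j}$ such that the strategies $y_h=\gamma_h(\tau)+(1-|\gamma_h(\tau)|)a_h$ satisfy $u_j(y_j,y_{-j})<v_j+\delta$ for all completions $y_j$ of $[p]_j^\ell$
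\STATE release $y_{-j}$ for the other players
\end{algorithmic}
\end{flushleft}
}
\medskip

Each test consists of finitely many strict inequalities between computable reals. (In the final search it suffices to check the extreme completions.) We dovetail the tests, doing finitely much work per iteration, so that each true one is eventually verified if the search continues.

\begin{proposition}\label{prop:upper}
If $m(\gamma(\tau))<v+\delta\one$ for all $\tau<1$, then Gradual Bot is a robust $\delta$-equilibrium with outcome $s$. Consequently, every computable $s$ is the outcome of a robust $\delta$-equilibrium for every $\delta>H(s)$.
\end{proposition}

\begin{proof}
First, a player who implements her rule is never blamed. For if $j$ is blamed, then her rule plays $s_j$, whereas $[p]_j\not\leq s_j$.

Second, suppose that nobody is blamed, and that each player either implements her rule or has a complete output distribution. We claim that $[p]=s$. Let $\tau^*$ be the supremum of the values of $\tau$. A player who implements her rule has $[p]_i=\gamma_i(\tau^*)$. Any other player has a complete $[p]_i\leq s_i$, so $[p]_i=s_i\geq\gamma_i(\tau^*)$. If $\tau^*<1$, then for all $i$,
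\begin{equation*}
m_i([p]_i,\gamma_{-i}(\tau^*))\leq m_i(\gamma(\tau^*))<v_i+\delta.
\end{equation*}
By continuity, the test for raising $\tau$ succeeds for some $\ell$ and some rational $\tau'>\tau^*$, a contradiction. So $\tau^*=1$ and $[p]=s$. These two observations show that the rules robustly yield $s$, and that an unblamed deviator with complete output receives $v_i$.

It remains to consider a blamed deviator $j$ with complete $[p]_j$. Throughout the loop,
\begin{equation*}
m_j([p]_j,\gamma_{-j}(\tau))<v_j+\delta.
\end{equation*}
By Lemma~\ref{lem:m}(a), this follows from $m_j(0)<v_j+\delta$ at the start and from the verified test after each update. By Lemma~\ref{lem:m}(c), some actions $(a_h)_{h\neq j}$ therefore give $u_j([p]_j,y_{-j})<v_j+\delta$. The completions of $[p]_j^\ell$ converge uniformly to $[p]_j$, so the final search succeeds. The other players then have complete outputs. Since $[p]_j$ is a completion of every $[p]_j^\ell$, player $j$ receives less than $v_j+\delta$.

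For the last claim, take a rational $\delta'\in(H(s),\delta)$ and a path on which $m<v+\delta'\one$. Choose finitely many closely spaced points on it, round all but the endpoint $s$ down to a fine rational grid, and join them by segments. The new path is computable. By Lemma~\ref{lem:m}(b) it still satisfies $m<v+\delta'\one$.
\end{proof}

\section{Characterization results}

\subsection{Every safe rule has gradual implementations}

We now show that no rule improves on Gradual Bot. The idea is to build programs that follow the rules but watch for a profitable moment to walk away. Safety implies that this moment never comes. The programs are therefore correct implementations.

\begin{proposition}\label{prop:lower}
Let $r$ be rational and let $F$ be $r$-safe. Then there are a profile $p$ of implementations of $F$ and a path to $[p]$ on which $m\leq r$. Consequently, every robust $\delta$-equilibrium with outcome $s$ has $\delta\geq H(s)$.
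\end{proposition}

\begin{proof}
Given $p$, call $k\geq0$ \textit{alarming} if for some $i$,
\begin{equation}\label{eq:alarm}
m_i\bigl(F_i^k(p),F_{-i}^{k+1}(p)\bigr)>r_i,
\end{equation}
and call the least such $i$ the \textit{quitter}. This involves only runs of bounded length. So it is decidable by Lemma~\ref{lem:m}(c), and it does not depend on anyone's random bits.

Define $p$ by the simultaneous recursion theorem as follows. On an input $q_{-j}\neq p_{-j}$, the program $p_j$ runs $F_j$ on $(p_j,q_{-j})$. On input $p_{-j}$, it runs $F_j$ on $p$ step by step, and before step $k+1$ it checks whether $k$ is alarming. If it reaches the first alarming $k$, it does one of two things.
\begin{itemize}
\item If $j$ is not the quitter, it stops checking and continues the run of $F_j$.
\item If $j$ is the quitter, it computes a maximizer $y_j$ for the left side of \eqref{eq:alarm}. It abandons the run and uses fresh bits to sample from $(y_j-F_j^k(p))/(1-|F_j^k(p)|)$. (If the denominator is zero, the run has already halted and $y_j=F_j^k(p)$.)
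\end{itemize}

Suppose there is an alarming number. Let $k$ be the first and $i$ its quitter. Each $p_j$ with $j\neq i$ implements $F_j$, because the checks terminate and do not affect its output. In particular, $[p]_j\geq F_j^{k+1}(p)$. The quitter's output distribution is the complete strategy $y_i$. By safety, $[p]$ is complete and $u_i([p])\leq r_i$. But $[p]_{-i}$ then completes $F_{-i}^{k+1}(p)$, so the choice of $y_i$ gives $u_i([p])>r_i$. This is a contradiction.

Hence no number is alarming, and every $p_j$ implements $F_j$. Let $\gamma$ be piecewise linear with $\gamma(1-2^{-k})=F^k(p)$, and let $\gamma(1)=F(p)=[p]$. If $x$ lies between $F^k(p)$ and $F^{k+1}(p)$, then
\begin{equation*}
m_i(x)\leq m_i\bigl(F_i^k(p),F_{-i}^{k+1}(p)\bigr)\leq r_i.
\end{equation*}
The endpoint follows by continuity. For the last claim, robustness gives $[p]=s$, and we let rational vectors $r$ decrease to $u(s)+\delta\one$.
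\end{proof}

The programs constructed here agree with their rules on every input and on every string of random bits. So the bound also holds under this narrower notion of implementation. Moreover, the first claim holds with the same proof if non-halting is mapped to a default action and safety refers to the resulting payoffs. The other players' resulting strategies still complete $F_{-i}^{k+1}(p)$.

\subsection{The Prisoner's Dilemma}

Consider the symmetric Prisoner's Dilemma with payoffs $T>R>P>S$. Mutual cooperation gives $R$, mutual defection gives $P$, and a lone defector gets $T$ while her opponent gets $S$. Let $U(a,b)$ be the payoff from cooperating with probability $a$ when the opponent does so with probability $b$. It is strictly decreasing in $a$ and strictly increasing in $b$.

\begin{proposition}\label{prop:pd}
If $T+S\leq2R$, then $(C,C)$ is the outcome of a robust equilibrium. Otherwise it is not, and
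\begin{equation*}
H(C,C)=\frac{(T+S-2R)^2}{4(T+S-R-P)}.
\end{equation*}
\end{proposition}

\begin{proof}
We have $m_i(x)=U(x_i(C),x_{-i}(C))$. Consider any path and a point on it where the larger of the two masses on $C$ equals $t$. There the other player has $m_i\geq U(t,t)$. The diagonal path attains this bound for all $t$. So $H(C,C)=\max_tU(t,t)-R$. With $d=1-t$,
\begin{equation*}
U(t,t)-R=d\,\bigl((T+S-2R)-(T+S-R-P)\,d\bigr).
\end{equation*}
If $T+S>2R$, maximizing over $d$ gives the formula, and Proposition~\ref{prop:lower} applies. If $T+S\leq2R$, the second factor is nonpositive at $d=0$ and equals $P-R<0$ at $d=1$. Then $U(t,t)<R$ for all $t<1$, and Proposition~\ref{prop:upper} applies to the diagonal with $\delta=0$.
\end{proof}

The argument also bears on \textit{unexploitable} rules, whose implementations have probability zero of cooperating while the opponent defects. Here we map non-halting to $D$. Then the proof-based Fair Bot $\DUPOC$ of \citet{Barasz2014}, which cooperates once it finds a $\PA$-proof that the opponent does, is such a rule. An unexploitable rule is $(R,R)$-safe for every value of $T$. For large $T$, Proposition~\ref{prop:lower} and the calculation above give two implementations that cooperate with each other with probability at most $(R-P)/(T+S-R-P)$. This tends to zero as $T$ grows. So no unexploitable rule robustly yields $(C,C)$.

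\subsection{Provably correct implementations}

Different versions of $\DUPOC$ do cooperate when $\PA$ can verify their definitions \citep{Barasz2014}. One might thus hope to escape the lower bound by caring only about provably correct implementations. This is impossible if the theory that verifies the implementations can also verify safety. We express statements about $[p]$ and $F(p)$ in arithmetic through the approximations $[p]^k$ and $F^k(p)$.

\begin{proposition}\label{prop:godel}
Let $\Th$ be a consistent extension of $\PA$ and let $r$ be rational. Suppose that $\Th$ proves that $F$ is $r$-safe. Suppose also that $[p]=s$ whenever $\Th$ proves that each $p_i$ implements $F_i$. Then $\max_i(r_i-u_i(s))\geq H(s)$.
\end{proposition}

\begin{proof}
Take $p$ from the proof of Proposition~\ref{prop:lower}. That proof shows that an alarming number contradicts $r$-safety, and that without alarming numbers each $p_j$ implements $F_j$. Both implications use only the definition of $p$, induction on computation steps and rational arithmetic, so $\PA$ proves them. Hence $\Th$ proves that no number is alarming and that each $p_j$ implements $F_j$. It follows that $[p]=s$.

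If some number were in fact alarming, $\PA$ would prove this by computation, and $\Th$ would be inconsistent. So none is, and as before we obtain a path to $s$ on which $m\leq r$.
\end{proof}

Let $\PA+1$ be $\PA$ together with the statement that $\PA$ is consistent. The next proposition shows that this one axiom removes the obstruction. Its rule serves only to show sharpness and is not meant to be practical.

\begin{proposition}\label{prop:sharp}
Suppose each player has at least two actions. Let $s$ be rational, and suppose that for each $j$ there is a rational profile $\sigma^j_{-j}$ against which $j$ can get at most $u_j(s)$. Then there is an $F$ such that $\PA+1$ proves that $F$ is $u(s)$-safe, and every profile of $\PA$-provable implementations yields $s$.
\end{proposition}

\begin{proof}
Let $\varphi_p$ be the $\Pi_1$ sentence ``$[p]^\ell\leq s$ for all $\ell$''. On input $p$, the rules go through $k=1,2,\dots$ until one of two cases applies.
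\begin{enumerate}
\item If $[p]^k_j(a)>0$ for some $j$ and $a$, take the first such pair. Then $j$ plays an action other than $a$, and the others play $\sigma^j_{-j}$.
\item Otherwise, if $k$ codes a $\PA$-proof of $\varphi_p$, everyone plays according to $s$.
\end{enumerate}
Provably in $\PA$, the player selected in case 1 does not implement her rule. So if $\PA$ proves that all players implement their rules, it proves that the search does not end in case 1. It then proves that $F(p)$ is $0$ or $s$, and hence it proves $\varphi_p$. The search therefore ends in case 2, and $[p]=s$.

For safety, reason in $\PA+1$. Let all players but $i$ implement their rules, and let $[p]_i$ be complete. Since $[p]_i\neq0$, the search ends. In case 1 the selected player is $i$, who gets at most $u_i(s)$. In case 2, consistency implies that the provable $\Pi_1$ sentence $\varphi_p$ is true. So $[p]_i=s_i$ and the outcome is $s$.
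\end{proof}

\subsection{Efficient outcomes}

We next show that robustness still permits a great deal. Fix $s$ and let $v=u(s)$. A nonempty coalition $J$ \textit{guarantees} $w\in\mathbb{R}^n$ if it has strategies $y_J$ with $u_i(y_J,y_{-J})\geq w_i$ for all $i\in J$ and all $y_{-J}$. Let $b(s)$ be the largest $c$ such that some coalition guarantees $v+c\one$. The grand coalition shows that $b(s)\geq0$. The profile $s$ is in the \textit{$\alpha$-core} if $b(s)=0$. This is the notion of \citet{Aumann1961}, with independent mixing inside coalitions.

For $t\in[0,1]^n$, write $m_i(t)$ for $m_i(t_1s_1,\dots,t_ns_n)$. We will use the following observation:
\begin{equation}\label{eq:coalition}
\text{for $t\neq0$, the coalition $\{i:t_i>0\}$ guarantees $m(t)$.}
\end{equation}
To see this, let each member $i$ play a maximizer for $m_i(t)$. The other members then play completions of their partial strategies. So do the outsiders, whose partial strategies are zero.

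\begin{proposition}\label{prop:core}
$H(s)\leq b(s)$. In particular, $H$ vanishes on the $\alpha$-core.
\end{proposition}

\begin{proof}
Fix a positive integer $K$. We walk backward from $t=\one$ along the grid of mesh $1/K$, maintaining
\begin{equation*}
m_i(t)\leq v_i+b(s)+W/K\quad\text{for all }i.
\end{equation*}
This holds at the start, since $m(\one)=v$. At a grid point $t\neq0$, \eqref{eq:coalition} gives an $i$ with $t_i>0$ and $m_i(t)\leq v_i+b(s)$. Lower $t_i$ continuously by $1/K$. By Lemma~\ref{lem:m}, $m_i$ rises by at most $W/K$ and no other $m_j$ rises. After $nK$ moves we reach $0$. Reversing the walk gives a path to $s$. Now let $K\to\infty$.
\end{proof}

For exact equilibria we need a path with strict inequalities. Say that $j$ \textit{can harm} $i\neq j$ at $s$ if $u_i(a_j,s_{-j})<v_i$ for some action $a_j$. This relation defines the directed \textit{harm graph}. Letting $j$ put her remaining mass on $a_j$, while the rest complete to $s$, shows that
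\begin{equation}\label{eq:harm}
\text{if $j$ can harm $i$, $t_j<1$ and $t_i=1$, then $m_i(t)<v_i$.}
\end{equation}
We call a vector \textit{algebraic} if its entries are algebraic numbers.

\begin{lemma}\label{lem:path}
Let $s$ be algebraic, with a strongly connected harm graph and $m(0)<v$. Suppose that
\begin{equation}\label{eq:star}
\text{each $t\in[0,1]^n\setminus\{0,\one\}$ has an $i$ with $t_i>0$ and $m_i(t)<v_i$.}
\end{equation}
Then there is a computable path $\gamma$ to $s$ with $m(\gamma(\tau))<v$ for all $\tau<1$. Hence $s$ is the outcome of a robust equilibrium.
\end{lemma}

The proof is in Appendix~\ref{app:path}.

\begin{proposition}\label{prop:strict}
Let $s$ be algebraic with a strongly connected harm graph. Suppose that no proper coalition guarantees $v$, and that $s$ is the only strategy profile $y$ with $u(y)\geq v$. Then $s$ is the outcome of a robust equilibrium.
\end{proposition}

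\begin{proof}
No single player guarantees $v$, so $m(0)<v$. Suppose that $t$ violates \eqref{eq:star}. By \eqref{eq:coalition}, all $t_i$ are positive, and so $m(t)\geq v$. The maximizers for the $m_i(t)$ form a profile with payoffs at least $v$, which must be $s$. Thus each $s_i$ secures $v_i$ against all completions of the others' partial strategies. But some $j$ has $t_j<1$, and $j$ can harm some $i$ by an action $a_j$. If $j$ completes with $a_j$ and the rest complete to $s$, then $i$ gets less than $v_i$. This is a contradiction, so Lemma~\ref{lem:path} applies.
\end{proof}

With two players we can drop the uniqueness assumption. By the minimax theorem, $m_i(0)$ is then player $i$'s minimax value. So $v$ is \textit{strictly individually rational} if $v>m(0)$.

\begin{proposition}\label{prop:two}
Let $n=2$. Let $v$ be algebraic, strictly individually rational, and Pareto-optimal among the payoffs of strategy profiles. Then some robust equilibrium has payoffs $v$.
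\end{proposition}

\begin{proof}
For the calculations, measure payoffs relative to $v$, so that $v=0$. For a profile $y$ with $u(y)=0$, let $\rho_i(y)=\max_{a_i}u_i(a_i,y_{-i})\geq0$ be $i$'s regret. Among these profiles, choose $s$ to minimize $\rho_1\rho_2$. A minimizer exists by compactness, and an algebraic one exists by Tarski's transfer principle. The players can harm each other at $s$, because $\min_{a_{-i}}u_i(s_i,a_{-i})\leq m_i(0)<0$. By Lemma~\ref{lem:path}, it suffices to prove \eqref{eq:star}.

Suppose that $t$ violates \eqref{eq:star}. If $t_{-i}=0$, then $t_i>0$ and $m_i(t)\leq m_i(0)<0$. So both coordinates are positive and $m(t)\geq0$. By \eqref{eq:harm}, both are also less than $1$. Completing with a minimax strategy against $i$ shows that
\begin{equation*}
0\leq m_i(t)\leq t_{-i}\,\rho_i(s)+(1-t_{-i})\,m_i(0).
\end{equation*}
Hence both regrets at $s$ are positive.

Consider the game in which each player must choose a completion of $t_is_i$. Let $y$ be a Nash equilibrium of it, and write $y_i=t_is_i+(1-t_i)z_i$. Then $u(y)\geq m(t)\geq0$, so $u(y)=0$ by Pareto optimality. Each $z_i$ is a best response to $y_{-i}$ in the base game. Put $\xi=u(s_1,y_2)$ and $\zeta=u(y_1,s_2)$. Expanding $u(y)=0$ gives
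\begin{equation*}
t_1\xi_1=-(1-t_1)\rho_1(y),\qquad t_2\zeta_2=-(1-t_2)\rho_2(y).
\end{equation*}
From $u(s)=0$ we get
\begin{equation*}
\xi_2=(1-t_2)u_2(s_1,z_2)\leq(1-t_2)\rho_2(s),\qquad \zeta_1\leq(1-t_1)\rho_1(s).
\end{equation*}

Since $y_i\geq t_is_i$, the pair $(\lambda s_1+(1-\lambda)y_1,\ \mu s_2+(1-\mu)y_2)$ is a strategy profile for all small $\lambda,\mu$ of either sign. Its payoff vector is
\begin{equation*}
(1-\lambda)(1-\mu)\Bigl(\frac{\lambda}{1-\lambda}\,\xi+\frac{\mu}{1-\mu}\,\zeta\Bigr).
\end{equation*}
By Pareto optimality, the span of $\xi$ and $\zeta$ thus contains no nonzero nonnegative vector. So the two vectors are linearly dependent, that is, $\xi_1\zeta_2=\xi_2\zeta_1$. Also, $\xi_1\leq0$ forces $\xi_2\geq0$, and $\zeta_2\leq0$ forces $\zeta_1\geq0$. Therefore
\begin{equation*}
\rho_1(y)\rho_2(y)=\frac{t_1t_2\,\xi_2\zeta_1}{(1-t_1)(1-t_2)}\leq t_1t_2\,\rho_1(s)\rho_2(s)<\rho_1(s)\rho_2(s),
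\end{equation*}
contradicting the choice of $s$.
\end{proof}

Proposition~\ref{prop:two} fails for three players. Take a Prisoner's Dilemma with $T+S>2R$. Add a bystander with a single action, who gets $1$ at $(C,C)$ and $0$ otherwise. The payoff vector $(R,R,1)$ is Pareto-optimal and strictly individually rational, and only $(C,C)$ attains it. But $m_1$ and $m_2$ are unchanged, so its hold-up value is positive.

\section{Compatibility results}

So far the players have agreed on their rules. We now let them choose different ones. Suppose all players have the same action set, containing an action $C$, and let $\allC=(C,\dots,C)$. Call a rule profile $F$ \textit{reactive} if $F(p)=\phi([p])$ for some function $\phi$ and all $p$. Call it also \textit{symmetric} if the components of $\phi(x)$ are equal whenever those of $x$ are. For example, $\eGFB$ is reactive and symmetric. So is any two-player rule, used by both players, that repeatedly samples the opponent's action against this program and decides from the samples.

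\begin{proposition}\label{prop:compatible}
Let $F^{(1)},\dots,F^{(n)}$ be symmetric reactive rule profiles, each of which robustly yields $\allC$. If $p_i$ implements $F^{(i)}_i$ for each $i$, then $[p]=\allC$. If $n=2$ and both rule profiles are robust equilibria, then $p$ is a program equilibrium.
\end{proposition}

\begin{proof}
We first prove two facts about any one such profile $F$ and its function $\phi$. The domain of $\phi$ consists of the profiles that are limits of computable nondecreasing sequences of rational partial strategies.

First, $\phi$ is monotone. The argument is that of \citet{Myhill1955}. Suppose that $x\leq y$ but $\phi_i(y)(a)<c<\phi_i(x)(a)$ for a rational $c$. By the recursion theorem, define programs $q$ that release approximations of $x$ until they find a $k$ with $F_i^k(q)(a)>c$. From then on they release the coordinatewise maxima of their last release and approximations of $y$. If they never find such a $k$, then $[q]=x$, so such a $k$ exists. If they do, then $[q]=y$, so none exists. Both cases are contradictory.

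Second, if $t<1$ and $t\allC$ is in the domain, then
\begin{equation}\label{eq:ahead}
\phi_i(t\allC)(C)>t\quad\text{for all }i.
\end{equation}
Implementations of $F$ exist and yield $\allC$, so $\phi(\allC)=\allC$. By monotonicity, $\phi(t\allC)$ has mass only on $C$. If \eqref{eq:ahead} fails, symmetry therefore gives $\phi(t\allC)\leq t\allC$. Define programs $q$ as follows. Against $q_{-i}$, the program $q_i$ releases approximations of $\min\{t,F_i(q)(C)\}\,C$. Against all other inputs it follows $F_i$. Then $[q]\leq t\allC$, so $F(q)\leq\phi(t\allC)\leq t\allC$, and thus $[q]=F(q)$. These programs implement $F$ and do not yield $\allC$, a contradiction.

Now let $t=\min_i[p]_i(C)$. Then $t\allC$ is in the domain and $t\allC\leq[p]$. If $t<1$, then for every $i$,
\begin{equation*}
[p]_i(C)=\phi^{(i)}_i([p])(C)\geq\phi^{(i)}_i(t\allC)(C)>t,
\end{equation*}
contradicting the definition of $t$. So $[p]=\allC$. For $n=2$, safety against one player's deviations depends only on the other player's rule, which gives the last claim.
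\end{proof}

Neither hypothesis can simply be dropped. Let Mirror be the rule that runs and copies the opponent. Both $(\mathrm{Mirror},\eGFB)$ and $(\eGFB,\mathrm{Mirror})$ are reactive and robustly yield $(C,C)$, but two Mirrors may run forever. Next, modify $\eGFB$ to defect against one particular implementation of $\epsilon'\mathrm{GFB}$, where $\epsilon'\neq\epsilon$ and both are positive. That program does not implement the modified rule, as its play against an unconditional defector shows. So the modified rule still robustly yields $(C,C)$, but it is incompatible with $\epsilon'\mathrm{GFB}$.

In the symmetric Prisoner's Dilemma, a symmetric reactive robust equilibrium with outcome $(C,C)$ exists whenever any robust one does. Let $T+S\leq2R$ and define $h$ by $U(t,h(t))=R$, in analogy with the equalizers of repeated games \citep{Boerlijst1997}. This function is computable and nondecreasing, with $h(1)=1$. Since $U(t,t)<R\leq U(t,1)$ for $t<1$, we have $t<h(t)\leq1$ there. Consider the rule that, for the successive approximations $x$ of the opponent's output distribution, releases
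\begin{equation*}
h(x(C))\,C+\bigl(1-h(1-x(D))\bigr)\,D.
\end{equation*}
For two implementations, the smaller cooperation probability $t$ satisfies $t\geq h(t)$, so $t=1$. Against a complete deviator the rule is complete, and the deviator gets exactly $R$. If non-halting is mapped to $D$, every deviator gets exactly $R$. For the payoffs $(T,R,P,S)=(4,3,1,0)$ used by \citet{Oesterheld2022}, this rule is $\eGFB$ with $\epsilon=2/3$.

\section{Conclusion}

The following theorem collects our main results.

\begin{theorem}
Consider a finite game with rational payoffs, played by programs as in Section~\ref{sec:setup}. Let $s$ be a computable strategy profile.
\begin{enumerate}
\item A robust $\delta$-equilibrium with outcome $s$ exists for every $\delta>H(s)$ and for no $\delta<H(s)$.
\item If $s$ is in the $\alpha$-core, then one exists for every $\delta>0$. Under the hypotheses of Proposition~\ref{prop:strict}, one exists for $\delta=0$.
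\item If $n=2$, then every algebraic, Pareto-optimal, strictly individually rational payoff vector is attained by a robust equilibrium.
\item In the symmetric Prisoner's Dilemma, $(C,C)$ is the outcome of a robust equilibrium if and only if $T+S\leq2R$. In that case symmetric reactive ones exist, and implementations of any two of them form a program equilibrium that yields $(C,C)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part 1 is Propositions~\ref{prop:upper} and~\ref{prop:lower}. Part 2 follows from part 1 and Propositions~\ref{prop:core} and~\ref{prop:strict}. Part 3 is Proposition~\ref{prop:two}. Part 4 follows from Propositions~\ref{prop:pd} and~\ref{prop:compatible} and the rule constructed after the latter.
\end{proof}

The unconditional cooperation in $\eGFB$ was introduced to make simulations halt. Our results show that some risk of exploitation is needed by every rule that cooperates robustly. Proof-based rules avoid it by recognizing fewer implementations, and Proposition~\ref{prop:godel} limits how many they can recognize.

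Two questions remain. We have not decided in general whether the infimum $H(s)$ is attained. We have also ignored running time: both Gradual Bot and the implementations in Proposition~\ref{prop:lower} enumerate random strings. It would be useful to know how the characterization changes when rules and implementations must be efficient.

\appendix

\section{A short note about paths with strict inequalities}
\label{app:path}

We prove Lemma~\ref{lem:path} using three standard facts.
\begin{itemize}
\item \textit{The Knaster--Kuratowski--Mazurkiewicz (KKM) lemma.} Let $E_1,\dots,E_n$ be closed subsets of a simplex with $n$ vertices. If every point lies in some $E_i$ for which its $i$th barycentric coordinate is positive, then the sets have a common point.
\item \textit{Curve selection.} Over a real closed field, a point in the closure of a semialgebraic set is the endpoint of a continuous semialgebraic curve that otherwise lies in the set \citep[Theorem 2.5.5]{BCR}.
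\item \textit{Monotonicity.} A semialgebraic function of one variable is piecewise monotone, with finitely many pieces.
\end{itemize}
The use of the KKM lemma to find such paths follows the small-gain theorems of control theory \citep{DRW}.

\begin{proof}[Proof of Lemma~\ref{lem:path}]
Let $\Omega=\{t\in[0,1]^n:m(t)<v\}$. This set is relatively open and contains $0$ but not $\one$. It is semialgebraic and defined over the real algebraic numbers.

First, we show that $\one$ lies in the closure of $\Omega$. For $\eta\in(0,1)$, consider the simplex of all $t\leq\one$ with $\sum_i(1-t_i)=\eta$, whose barycentric coordinates are $(1-t_i)/\eta$. By \eqref{eq:star}, its closed subsets $E_i=\{t:m_i(t)\geq v_i\}$ have no common point. By the KKM lemma, it therefore contains a point $t$ such that
\begin{equation}\label{eq:kkm}
m_i(t)<v_i\quad\text{whenever }t_i<1.
\end{equation}
Suppose some coordinate of $t$ equals $1$. By strong connectivity, some $j$ with $t_j<1$ can harm some $i$ with $t_i=1$. Then $m_i(t)<v_i$ by \eqref{eq:harm}. Lowering $t_i$ slightly preserves this inequality and raises no other $m_h$, so it preserves \eqref{eq:kkm}. After fewer than $n$ such changes all coordinates are below $1$, and we have a point of $\Omega$. We can keep it within distance $2\eta$ of $\one$.

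Second, we construct the end of the path. Curve selection over the real algebraic numbers gives a semialgebraic curve that ends at $\one$ and otherwise lies in $\Omega$. By transfer, the same formula defines such a curve over $\mathbb{R}$. Near the end, each coordinate is monotone. It is nondecreasing there, because it is at most $1$ and ends at $1$. Restrict the curve to such a final interval with rational endpoints, and let $t^0\in\Omega$ be its starting point, which is algebraic. The curve is computable, since Tarski's decision procedure lets us compute its values at rationals and a modulus of continuity.

Third, we connect $0$ to $t^0$. Let $B$ be the set of points reachable from $t^0$ by finitely many moves, each of which lowers one coordinate by a rational amount along a segment in $\Omega$. Take a convergent sequence in $B$ whose coordinate sums tend to the infimum over $B$, and let $t^*$ be its limit. Since $t^*\leq t^0$, we have $t^*\neq\one$. Suppose that $t^*\neq0$. By \eqref{eq:star}, some $i$ has $t_i^*>0$ and $m_i(t^*)<v_i$. By continuity, there is a rational $\kappa>0$ such that from any point close enough to $t^*$ we can lower coordinate $i$ by $\kappa$ while keeping $m_i<v_i$. This raises no other $m_h$. Applied to a late term of the sequence, it gives a point of $B$ whose sum is below the infimum. This is a contradiction, so $t^*=0$.

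As $\Omega$ is relatively open and contains $0$, some point of $B$ is thus joined to $0$ by a segment in $\Omega$. Follow this segment from $0$, then the moves in reverse up to $t^0$, and then the curve. This gives a computable nondecreasing curve $t(\tau)$ from $0$ to $\one$ that lies in $\Omega$ for $\tau<1$. Set $\gamma_i(\tau)=t_i(\tau)s_i$. The last claim of the lemma follows from Proposition~\ref{prop:upper} with $\delta=0$.
\end{proof}

\end{document}
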